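# Nowhere attained Klee envelopes under smooth locally uniformly rotund norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a nonreflexive real Banach space whose norm and dual norm are locally uniformly rotund (LUR). We construct a closed bounded convex body $S$ such that every equivalent norm can be approximated by LUR norms, with LUR duals, for which no point of $X$ has a farthest point in $S$. After renorming, this applies to every nonreflexive space with separable dual. In James's space it gives a negative answer to Bandyopadhyay's question on farthest points in spaces with both the Radon–Nikodým and the Mazur intersection properties. It also shows that, in the existence theorem of Jourani, Thibault and Zagrodny for the Klee envelope, attainment for all small linear perturbations cannot be weakened to attainment for generic ones. Without the requirement on the dual norm, an LUR norm and a convex body with no farthest point are found in every separable nonreflexive space. Finally, the dual of $c_0$ with Day's norm is shown to contain a weak\* compact convex set with no farthest point.

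**Mathematics Subject Classification** Primary 46B20 · 41A65; Secondary 46B03 · 46B22 · 49J52

## 1 Introduction

Let $(X,\|\cdot\|)$ be a real Banach space. In 1966 Edelstein [9] studied a counterpart of the Krein–Milman theorem in which balls take the place of half-spaces:

(E) *A nonempty closed bounded convex subset of $X$ can always be recovered as the closed convex hull of its farthest points.*

Here, for a nonempty bounded set $S$, one writes
$$\Delta_S(x):=\sup_{y\in S}\|x-y\|,\qquad Q_S(x):=\{y\in S:\|x-y\|=\Delta_S(x)\},$$
and a *farthest point* of $S$ is an element of some $Q_S(x)$. After the work of Edelstein and Asplund [1], Lau [20] proved that $Q_S(x)\neq\emptyset$ for generic $x$ whenever $S$ is weakly compact. He deduced that a reflexive space satisfies (E) exactly when it has the Mazur intersection property (MIP), that is, when its closed bounded convex sets are intersections of closed balls.

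Jourani, Thibault and Zagrodny [19] carried this theory over to the *Klee envelope* of a function $f:X\to\mathbb R\cup\{+\infty\}$,
$$\kappa_{\lambda,p}f(x):=\sup_{y\in X}\Big(\frac1{p\lambda}\|x-y\|^p-f(y)\Big)\qquad(\lambda>0,\ p\ge1),$$
and to the set $Q_{\lambda,p}f(x)$ of points where this supremum is attained. Three of their results concern us; see also the sequel [5].

- If $f$ is proper, $f\ge\alpha\|\cdot\|-\beta$ with $\alpha>1/\lambda$, and $f+x^*$ attains its infimum for every $x^*$ of norm at most $1/\lambda$, then $Q_{\lambda,1}f(x)\ne\emptyset$ for generic $x$ [19, Theorem 1].
- If $X$ has their NSLUC property, a closed bounded set and its closed convex hull have the same farthest points. This holds for LUR norms, and for Kadec–Klee norms with Gâteaux differentiable dual [19, Theorems 2 and 3].
- Under the MIP, a closed bounded convex set $S$ is the closed convex hull of its farthest points, provided that $Q_S(x)\ne\emptyset$ for a dense set of $x$ [19, Proposition 15].

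One would like to know whether good geometry of the norm can replace the attainment hypotheses in the first and third results. The Radon–Nikodým property (RNP) is the natural setting. Without it there is a nondentable closed bounded convex set, and such a set has no farthest point for any LUR norm (see [4, Example 1]). With it, the generic functional strongly exposes any given closed bounded convex set [23]. The RNP alone is not enough, as Deville and Zizler [8] showed in $\ell^1$, but $\ell^1$ has neither a Fréchet smooth norm nor the MIP. This led to the following problem [4, Question 3(a)], for which a positive answer was expected [4, Remark 5].

Bandyopadhyay's question: *Assume that $X$ has the RNP and the MIP, and let $S$ be nonempty, closed, bounded and convex. Does each set $\{y\in S:\|x-y\|>\Delta_S(x)-\alpha\}$, with $\alpha>0$, contain a farthest point of $S$?*

The answer is negative. We obtain a nonempty closed bounded convex set with no farthest point at all in each of the following cases:

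1. $X$ is any separable nonreflexive space, with a suitable equivalent LUR norm (Theorem 1).
2. $X$ is any nonreflexive space admitting an LUR norm with LUR dual, and the norm is taken from a dense family of such norms. One set serves for the whole family (Theorem 2).
3. $X$ is the dual of $c_0$ with Day's norm, and the set is weak\* compact (Theorem 3).

The second case is the main result. Its norms are Fréchet smooth and have the MIP and the NSLUC property. Its substance lies in spaces with the RNP, such as James's space. It follows that, among spaces admitting an LUR norm with LUR dual, the validity of (E) for all such norms characterizes reflexivity. The third case settles the weak\* version of the problem, raised in [4, Remark 3(c)].

The closest earlier work is [4] and [8]. Besides the example in $\ell^1$, Deville and Zizler proved that a closed bounded convex set $S$ which is not weakly compact admits an equivalent norm for which $\{x:Q_S(x)\neq\emptyset\}$ is not dense. We choose the set $S$ ourselves, but we make this domain empty while keeping the norm smooth and rotund. Martín and Rao [21] found in every infinite-dimensional space a closed bounded convex set with $Q_S(x)=\emptyset$ for one $x$. Balaganskii [3] constructed a convex body without farthest points in $L^1[0,1]$, a space without the RNP. For related results we refer to [2] and the survey [6].

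The proof of Theorem 2 has two parts. Section 4 produces many LUR norms, in general not smooth, for which a fixed set $S$ has no farthest point. Section 5 smooths them without changing $\Delta_S$ on larger and larger bounded sets. No farthest point can appear in the limit, because $\Delta_S$ determines $Q_S$ without reference to the norm.

## 2 Background

All spaces are real Banach spaces, and "norm" means equivalent norm. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $\|\cdot\|$ and of its dual norm $\|\cdot\|_*$. For another norm $N$ we use the notation $\mathbb B_N$, $N^*$, $\Delta^N_S$, $Q^N_S$. The support function of a bounded set $A\subset X$ is $\sigma_A(w):=\sup_{x\in A}w(x)$.

For a convex function $F$ put
$$D_F(x,y):=\tfrac12F(x)+\tfrac12F(y)-F\big(\tfrac{x+y}2\big)\ge0 .$$
If $h$ is nonnegative and sublinear, then $4D_{h^2}(x,y)$ is the sum of the nonnegative numbers $(h(x)-h(y))^2$ and $(h(x)+h(y))^2-h(x+y)^2$. Hence
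$$D_{h^2}(x,x_k)\to0\iff h(x_k)\to h(x)\ \text{ and }\ h(x+x_k)\to2h(x).\tag{1}$$
A norm $N$ is *locally uniformly rotund* (LUR) if the conditions in (1), with $h=N$, imply $x_k\to x$. It is *weakly uniformly rotund* (WUR) if, for bounded sequences, $D_{N^2}(x_k,y_k)\to0$ implies that $x_k-y_k\to0$ weakly.

We shall use the following known facts.

- **(F1)** If $N^*$ is LUR, then $N$ is Fréchet differentiable off zero. In that case separable subspaces of $X$ have separable duals [7], $(X,N)$ has the MIP [14], and bounded sequences in $X^*$ have weak\* convergent subsequences [15].
- **(F2)** Every separable space has an LUR norm, and every space with separable dual has an LUR norm with LUR dual [7, Chap. II]. By [16] and Asplund averaging, the latter holds as soon as $X^*$ has a dual LUR norm.
- **(F3)** If $N$ is WUR, then $N^*$ is Gâteaux differentiable off zero [7, Chap. II].
- **(F4)** If $X$ is not reflexive, there are a sequence $(z_n)$ in $\mathbb B$ and a bounded sequence $(u_m)$ in $X^*$ with [18]
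$$u_m(z_n)=1\ \text{ if } m\le n,\qquad u_m(z_n)=0\ \text{ if } m>n.\tag{2}$$

## 3 Properties of the farthest distance function under a change of norm

The function $\Delta_S$ is affine along the ray leading away from a farthest point. This classical observation is used, for instance, in [13] and [19, Sect. 7]. We need it in a form in which the norm enters only through $\Delta_S$.

**Lemma 1** *Let $S$ be nonempty and bounded, $x\in X$ and $y\in S$. For any norm $N$,*
$$y\in Q_S^N(x)\iff\Delta^N_S(2x-y)=2\Delta^N_S(x).$$

*Proof* Both implications follow from
$$2N(x-y)\le\Delta_S^N(2x-y)\le\Delta^N_S(x)+N(x-y)\le 2\Delta^N_S(x).\qquad\square$$

**Lemma 2** *If $S$ has no farthest point for either of the norms $a$ and $b$, it has none for $N:=\max\{a,b\}$.*

*Proof* Suppose that $y\in Q_S^N(x)$ and, say, $N(x-y)=a(x-y)$. Then $a(x-y')\le N(x-y')\le a(x-y)$ for all $y'\in S$, so $y\in Q_S^a(x)$. □

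We now describe a change of norm that $\Delta_S$ does not detect on a large bounded set. Let $S$ be a closed bounded convex symmetric set containing $\mathbb B$. Given a norm $a$, put $\rho(a):=\sup_{y\in S}a(y)$. For $0<s<1/\rho(a)$ let
$$E:=\{u\in X:u+sS\subset\mathbb B_a\},$$
and let $a^{[s]}$ be the Minkowski functional of the closure of $E+sS$. The set $E+sS$ is known as the opening of $\mathbb B_a$ by $sS$, see [22].

**Proposition 1** *With this notation, $a^{[s]}$ is a norm and the following hold.*

(a) $a\le a^{[s]}\le(1-s\rho(a))^{-1}a$.

(b) *The function $(a^{[s]})^*-s\sigma_S$ is convex.*

(c) *If $N$ is a norm with $a\le N\le a^{[s]}$, then $\Delta_S^N(x)=\Delta_S^a(x)$ whenever $\Delta^a_S(x)\le1/s$.*

(d) *If $b$ is a norm with $a\le b\le a^{[s]}$, and $0<t\le s$ with $t<1/\rho(b)$, then $b^{[t]}\le a^{[s]}$.*

*Proof* The set $E+sS$ is convex and symmetric, and it lies between $(1-s\rho(a))\mathbb B_a$ and $\mathbb B_a$. Thus $a^{[s]}$ is a norm satisfying (a). Its dual norm is $\sigma_E+s\sigma_S$, which gives (b).

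For $s'\ge s$, convexity gives $s'S=(s'-s)S+sS$. So if $u+s'S\subset\mathbb B_a$, then $u+(s'-s)S\subset E$. Consequently
$$s'\ge s,\quad u+s'S\subset\mathbb B_a\quad\Longrightarrow\quad u+s'S\subset\mathbb B_{a^{[s]}}.\tag{3}$$

To prove (c), let $r:=\Delta_S^a(x)\in(0,1/s]$. Then $r^{-1}(S-x)\subset\mathbb B_a$, and (3) yields $r^{-1}(S-x)\subset\mathbb B_{a^{[s]}}\subset\mathbb B_N$. Hence $\Delta^N_S(x)\le r$. The opposite inequality follows from $N\ge a$.

To prove (d), let $u\in E$. Then $u+sS\subset\mathbb B_{a^{[s]}}\subset\mathbb B_b$. Applying (3) to $b$ and $t$, we get $u+sS\subset\mathbb B_{b^{[t]}}$. Therefore $\mathbb B_{a^{[s]}}\subset\mathbb B_{b^{[t]}}$. □

For LUR norms, a farthest point of the closed convex hull of a sum yields a farthest point of each closed summand. The first step of the proof below is the LUR case of [19, Theorem 3] for sets.

**Lemma 3** *Let $N$ be an LUR norm, let $A,T$ be nonempty bounded sets with $T$ closed, and put $K:=\overline{\rm co}\,(A+T)$. If $y\in Q^N_K(x)$ and $\xi:=y-x$, then there is $t\in T$ such that*
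$$N(\xi+t'-t)\le N(\xi)\quad\text{for all }t'\in T.$$

*Proof* Put $r:=N(\xi)$. Since $\Delta^N_K=\Delta^N_{A+T}$, Lemma 1 provides points $y_k=a_k+t_k$, with $a_k\in A$ and $t_k\in T$, such that $N(\xi+(y_k-x))\to2r$. As $N(y_k-x)\le r$, the LUR property gives $\varepsilon_k:=N(y-y_k)\to0$. For every $t'\in T$,
$$N(\xi+t'-t_k)\le N(a_k+t'-x)+\varepsilon_k\le r+\varepsilon_k.\tag{4}$$

Take any indices $k_i,l_i\to\infty$ and put $\chi_i:=t_{l_i}-t_{k_i}$. By (4), $\limsup_iN(\xi\pm\chi_i)\le r$ for both signs. Also $N(2\xi+\chi_i)\ge3r-N(\xi-\chi_i)$. Hence $N(\xi+\chi_i)\to r$ and $N(2\xi+\chi_i)\to2r$, so $\chi_i\to0$. Thus $(t_k)$ is a Cauchy sequence. By (4), its limit $t\in T$ has the required property. □

## 4 LUR norms and a convex body without farthest points

In this section *$X$ is nonreflexive, $\|\cdot\|$ is LUR, and either $X$ is separable or $\|\cdot\|_*$ is LUR.*

Given a sequence $(z_n)$ as in (F4) and a weak\* cluster point $\zeta\in X^{**}$ of it, define
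$$d_n(w):=w(z_n)-\zeta(w)\qquad(w\in X^*)$$
and
$$Z_n:=\{w\in X^*:|d_m(w)|\le2^{-m}\text{ for all }m\ge n\},\qquad Z:=\bigcup_nZ_n .$$
The sets $Z_n$ are symmetric, increase with $n$ and contain $0$. The maps $d_n$ are linear, and $|d_n(w)|\le2\|w\|_*$. By (2) we have $\zeta(u_m)=1$, so
$$d_n(u_m)=-1\ \text{ if }n<m,\qquad d_n(u_m)=0\ \text{ if }n\ge m.\tag{5}$$

**Lemma 4** *The sequences in (F4) can be chosen so that:*

(a) *$u_m\to0$ in the weak\* topology;*

(b) *$\|x\|=\sup\{w(x):w\in Z\cap\mathbb B^*\}$ for every $x\in X$;*

(c) *$Z$ is norm dense in $X^*$ if $\|\cdot\|_*$ is LUR.*

*Proof* Relations (2) persist when both sequences are restricted to the same infinite set of indices. By separability or by (F1), we may therefore assume that $(u_m)$ has a weak\* limit $u$. This limit vanishes at every $z_n$. Replacing $u_m$ by $u_m-u$ gives (a).

Let $Y$ be the closed span of $(z_n)$. If $\|\cdot\|_*$ is LUR, use (F1) to choose $(v_i)$ in $X^*$ whose restrictions to $Y$ are dense in $Y^*$. Otherwise $X$ is separable, and we choose $(v_i)$ in $\mathbb B^*$ with $\|x\|=\sup_iv_i(x)$ for all $x$. After a diagonal extraction, $v_i(z_m)$ has a limit as $m\to\infty$ and lies within $2^{-m}$ of it for all $m\ge i$. Then $v_i\in Z_i$ for any choice of $\zeta$. This proves (b) in the second case.

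In the first case, every functional that agrees on $Y$ with some $v_i$ belongs to $Z$. By the Hahn–Banach theorem these functionals are dense in $X^*$. This proves (c), and (b) follows. □

We fix such sequences and $\zeta$ from now on. The next proposition gives an LUR norm generated by functionals $w$ for which $w(z_n)$ eventually stays below $\zeta(w)$, by a margin independent of $w$.

**Proposition 2** *There are a bounded set $W\subset X^*$, a real $\gamma>0$ and an integer $n_0$ such that*
$$d_n(w)\le-\gamma/n\quad\text{for all }w\in W\text{ and }n\ge n_0,\tag{6}$$
*and $\nu(x):=\sup_{w\in W}|w(x)|$ is an LUR norm. If $\|\cdot\|_*$ is LUR and $X^*$ is separable, $\nu$ can also be taken WUR.*

*Proof* Call a function from $X$ to $[0,\infty)$ *admissible* if it is the pointwise supremum of a bounded set $V\subset X^*$ for which there is a constant $C$ with
$$d_k(w)\le C2^{-k}\quad\text{for all }w\in V,\ k\ge1.$$

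*Step 1: Admissible functions approximating the norm from both sides.* Put
$$e_n(x):=\sup_{w\in Z_n\cap\mathbb B^*}w(x),\qquad\pi_n(x):=\sup_{m\ge n}\big(e_m(x)+2u_m(x)\big).$$
By Lemma 4(a) and (b), for every $x\in X$,
$$e_n(x)\uparrow\|x\|,\qquad\pi_n(x)\downarrow\|x\|.\tag{7}$$
The function $e_n$ is admissible with $C=2^{n+1}$. The function $\pi_n$ is the supremum of the functionals $w+2u_m$ with $m\ge n$ and $w\in Z_m\cap\mathbb B^*$. By (5), $d_k(w+2u_m)$ is at most $0$ for $k<m$ and at most $2^{-k}$ for $k\ge m$. So $\pi_n$ is admissible with $C=1$.

List all the $e_n$ and $\pi_n$ as $h_1,h_2,\dots$. Under the additional assumptions of the statement, include in the list the admissible functions $|v(\cdot)|$, where $v$ runs through a countable subset of $Z$ that is dense in $X^*$. After multiplying each $h_i$ by a positive constant, we may write it as the supremum of a set $V_i\subset2^{-i}\mathbb B^*$ with constant $C=2^{-i}$.

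*Step 2: The set $W$.* Let $u_0:=\sum_{m\ge1}\frac{u_m}{m(m+1)}$. By (5), $d_n(u_0)=-1/(n+1)$. Choose $\tau>0$ with $\tau\|u_0\|_*\le1/2$ and put $h_0:=\pi_1+\tau u_0$. Then $h_0\ge\frac12\|\cdot\|$, and $h_0$ is the supremum of a bounded set $V_0$ on which $d_n\le2^{-n}-\tau/(n+1)$ for all $n$. Define
$$h:=\Big(\sum_{i\ge0}h_i^2\Big)^{1/2}.$$
Since $\sum_{i\ge1}h_i^2\le\frac13\|\cdot\|^2$, we have $h_0\le h\le2h_0$. Let
$$W:=\Big\{\sum_{i\ge0}t_iw_i:\ w_i\in V_i,\ t_i\ge0,\ t_0\ge\tfrac12,\ \sum_{i\ge 0}t_i^2\le1\Big\}.$$
This set is bounded, and $h(x)=\sup_{w\in W}w(x)$. Indeed, one inequality is the Cauchy–Schwarz inequality. For the other, when $x\neq0$, take $t_i=h_i(x)/h(x)$. For $w\in W$ we have
$$d_n(w)\le2^{1-n}-\frac{\tau}{2(n+1)},$$
which gives (6).

*Step 3: Rotundity.* The function $\nu(x)=\max\{h(x),h(-x)\}$ is a norm. Choosing the sign that realizes this maximum at $(x+y)/2$, we see that
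$$D_{\nu^2}(x,y)\ge\min\{D_{h^2}(x,y),\,D_{h^2}(-x,-y)\}.$$
Moreover $D_{h^2}=\sum_iD_{h_i^2}$.

Suppose that $D_{\nu^2}(x,x_k)\to0$. It suffices to find a subsequence of $(x_k)$ converging to $x$. After extracting a subsequence and, if necessary, changing all signs, we may assume that $D_{h_i^2}(x,x_k)\to0$ for every $i$. By (1), $\pi_n(x_k)\to\pi_n(x)$ and $e_n(x+x_k)\to2e_n(x)$ for each $n$. Now (7) gives
$$\limsup_k\|x_k\|\le\|x\|,\qquad\liminf_k\|x+x_k\|\ge2\|x\|.$$
Since $\|\cdot\|$ is LUR, $x_k\to x$.

The WUR property follows by the same extraction. Indeed, $D_{v^2}(x,y)=\frac14v(x-y)^2$, and the functionals $v$ included in Step 1 are dense in $X^*$. □

We can now define the set. By (2), the sets $T_j:=\{z_n:n\ge j\}$ are uniformly discrete, hence closed. Given $\varepsilon>0$, put $\eta_j:=\varepsilon2^{-j-1}$ and
$$S:=\overline{\rm co}\,\Big(\mathbb B+\sum_{j\ge1}\eta_j(T_j-T_j)\Big).\tag{8}$$
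The infinite sum denotes the set of sums of series with one term from each summand. The set $S$ is closed, convex and symmetric, and
$$\mathbb B\subset S\subset(1+\varepsilon)\mathbb B,\qquad\sigma_S-\|\cdot\|_*\ \text{ is convex}.\tag{9}$$

Let $\mathcal Q$ denote the family of seminorms $q=\sup_{v\in V}|v(\cdot)|$, where $V$ is a nonempty bounded subset of $Z$ that is norm closed in $X^*$.

**Proposition 3** *Let $q\in\mathcal Q$ and $c>0$. Assume that $q=0$ or that $\|\cdot\|_*$ is LUR. Then $S$ has no farthest point for the norm $N:=(q^2+c\nu^2)^{1/2}$.*

*Proof* The norm $N$ is LUR because $D_{N^2}\ge cD_{\nu^2}$. Suppose that $y\in Q_S^N(x)$, and put $\xi:=y-x\ne0$. Since $S$ is symmetric, we may replace $(x,y)$ by $(-x,-y)$ and assume that $\nu(\xi)=\sup_{w\in W}w(\xi)$. Set
$$\alpha:=\frac{q(\xi)}{N(\xi)}\ge0,\qquad\beta:=\frac{c\,\nu(\xi)}{N(\xi)}>0.$$
By the Cauchy–Schwarz inequality,
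$$\alpha q+\beta\nu\le N,\quad\text{with equality at }\xi.\tag{10}$$

*Step 1: There is $v_0\in Z$ with $v_0\le q$ and $v_0(\xi)=q(\xi)$.* If $q(\xi)=0$, take $v_0=0$. Otherwise $\alpha>0$ and $\|\cdot\|_*$ is LUR. Let $V$ be a set defining $q$. Choose $v_k\in V\cup(-V)$ with $v_k(\xi)\to q(\xi)$, and choose $\bar w\in X^*$ with $\bar w\le\nu$ and $\bar w(\xi)=\nu(\xi)$. By (10), the functionals $\phi_k:=\alpha v_k+\beta\bar w$ satisfy $\phi_k\le N$ and $\phi_k(\xi)\to N(\xi)$. Passing to a subsequence, we may assume that $\|\phi_k\|_*\to\mu>0$.

Lemma 3, with $T=\mathbb B$, gives $t\in\mathbb B$ such that $\phi_k(\xi+t'-t)\le N(\xi)$ for all $t'\in\mathbb B$ and all $k$. Thus
$$0\le\|\phi_k\|_*-\phi_k(t)\le N(\xi)-\phi_k(\xi)\to0 .$$
In particular $\|t\|=1$. Take $t^*\in\mathbb B^*$ with $t^*(t)=1$. Then $\|t^*+\phi_k/\mu\|_*\to2$, so $\phi_k\to\mu t^*$ in norm. Hence $(v_k)$ converges in norm. Its limit $v_0$ lies in the closed set $V\cup(-V)\subset Z$ and has the required properties.

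*Step 2: The contradiction.* Fix $j\ge n_0$ so large that $v_0\in Z_j$ and $\alpha2^{-n}<\beta\gamma/n$ for all $n\ge j$. Lemma 3, with $T=\eta_jT_j$, gives $n\ge j$ such that
$$N\big(\xi+\eta_j(z_l-z_n)\big)\le N(\xi)\quad\text{for all }l\ge j.$$
Let $w\in W$ and $\phi:=\alpha v_0+\beta w$. By (10), $\phi\le N$. Since $\zeta(\phi)$ is a cluster value of $(\phi(z_l))_l$, we obtain $\phi(\xi)-\eta_jd_n(\phi)\le N(\xi)$. Using (6) and $v_0\in Z_j$, this gives
$$\alpha q(\xi)+\beta w(\xi)+\eta_j\Big(\frac{\beta\gamma}{n}-\alpha2^{-n}\Big)\le N(\xi).$$
The index $n$ does not depend on $w$. Taking the supremum over $w\in W$ and using the equality in (10), we get $\beta\gamma/n\le\alpha2^{-n}$. This contradicts the choice of $j$. □

The case $q=0$, $c=1$, together with (F2), proves our first theorem.

**Theorem 1** *Every separable nonreflexive Banach space admits an equivalent LUR norm and a closed bounded convex symmetric set, with nonempty interior, that has no farthest point for this norm.*

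## 5 Smoothing the norm

In this section *$X$ is nonreflexive and both $\|\cdot\|$ and $\|\cdot\|_*$ are LUR.* We keep the notation of Sect. 4, and first check that the family $\mathcal Q$ is large.

**Lemma 5** *For every norm $r$ and every $\theta\in(0,1)$ there is $q\in\mathcal Q$ with $(1-\theta)r\le q\le r$.*

*Proof* Let $V$ be a maximal subset of $Z\cap\mathbb B_{r^*}$ whose points are at mutual $r^*$-distance at least $\theta/2$. This set is closed. By Lemma 4(c), $Z\cap\mathbb B_{r^*}$ is dense in $\mathbb B_{r^*}$. So every element of $\mathbb B_{r^*}$ is within $r^*$-distance $\theta$ of a point of $V$, and $q:=\sup_{v\in V}|v(\cdot)|$ satisfies both inequalities. □

We shall alternate two operations. The opening of Proposition 1 adds a multiple of $\|\cdot\|_*$ to the dual norm. A maximum with a norm from Proposition 3 then restores the absence of farthest points. The way rotundity passes to the limit is borrowed from Fabian, Zajíček and Zizler [11].

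**Theorem 2** *Let $(X,\|\cdot\|)$ be a nonreflexive Banach space whose norm and dual norm are LUR, and let $\varepsilon>0$. There is a closed convex symmetric set $S$, with $\mathbb B\subset S\subset(1+\varepsilon)\mathbb B$, that has the following property. For every equivalent norm $N_0$ and every $\delta>0$, there is an equivalent norm $N$ with $|N-N_0|\le\delta\|\cdot\|$ such that:*

(a) *$Q^N_S(x)=\emptyset$ for every $x\in X$;*

(b) *$N$ and $N^*$ are LUR, so that $N$ is Fréchet differentiable off zero and has the MIP;*

(c) *if $X^*$ is separable, then $N$ is WUR, so that $N^*$ is Gâteaux differentiable off zero.*

*Proof* Let $S$ be given by (8) and $\nu$ by Proposition 2, with $\nu$ WUR if $X^*$ is separable.

*Step 1: Construction.* We define norms $a_k$ and reals $c_k>0$ such that
$$S\text{ has no farthest point for }a_k,\qquad a_k^2-c_k\nu^2\text{ is convex}.\tag{11}$$
By Lemma 5 and Proposition 3, we can take $a_1=(q^2+c_1\nu^2)^{1/2}$, with $q\in\mathcal Q$, so that $|a_1-N_0|\le\frac\delta2\|\cdot\|$.

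Suppose that $a_k$ and $c_k$ are given. Using Proposition 1(a), choose a positive $s_k<\min\{1/k,1/\rho(a_k)\}$ so small that $g_k:=a_k^{[s_k]}$ satisfies
$$g_k^2\le a_k^2+\frac{c_k}{k}\|\cdot\|^2.\tag{12}$$
We also require $g_1\le a_1+\frac\delta2\|\cdot\|$ if $k=1$, and $s_k\le s_{k-1}$ if $k>1$. Next choose $\theta_k\in(0,1)$ so small that
$$(1-\theta_k)^{-3/2}g_k^*\le g_k^*+\frac{s_k}{k}\|\cdot\|_* .\tag{13}$$

The function $a_k^2-c_k\nu^2$ is convex, even and homogeneous of degree two, hence nonnegative. Therefore the formula
$$r_k^2:=(1-\theta_k)g_k^2+\theta_k(a_k^2-c_k\nu^2)$$
defines a norm $r_k$. Take $q_k\in\mathcal Q$ with $(1-\theta_k)r_k\le q_k\le r_k$, and put
$$c_{k+1}:=\theta_kc_k,\qquad b_k:=(q_k^2+c_{k+1}\nu^2)^{1/2},\qquad a_{k+1}:=\max\{a_k,b_k\}.$$
By Proposition 3 and Lemma 2, $S$ has no farthest point for $a_{k+1}$. The function
$$a_{k+1}^2-c_{k+1}\nu^2=\max\big\{(a_k^2-c_k\nu^2)+(c_k-c_{k+1})\nu^2,\ q_k^2\big\}$$
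is convex. So (11) holds for $k+1$.

The construction gives
$$(1-\theta_k)^3g_k^2\le b_k^2\le(1-\theta_k)g_k^2+\theta_ka_k^2\le g_k^2 .$$
Hence $a_k\le a_{k+1}\le g_k$, and Proposition 1(d) yields $g_{k+1}\le g_k$. It follows that $N:=\sup_ka_k$ is a norm satisfying, for every $k$,
$$a_k\le N\le g_k,\qquad(1-\theta_k)^{3/2}g_k\le N.\tag{14}$$
The case $k=1$ shows that $|N-N_0|\le\delta\|\cdot\|$.

*Step 2: There is no farthest point.* Suppose that $y\in Q^N_S(x)$. By Lemma 1, $\Delta_S^N(2x-y)=2\Delta^N_S(x)$. Choose $k$ such that this number is at most $1/s_k$. Since $\Delta_S^{a_k}\le\Delta_S^N$, Proposition 1(c) and (14) show that $\Delta_S^{a_k}$ and $\Delta^N_S$ agree at $x$ and at $2x-y$. Lemma 1, now applied to $a_k$, gives $y\in Q_S^{a_k}(x)$. This contradicts (11).

*Step 3: Rotundity of $N$.* Let $R>0$ and $x,y\in R\mathbb B$. By (11), (12) and (14), for every $k$,
$$D_{N^2}(x,y)\ge D_{a_k^2}(x,y)-\frac{c_kR^2}k\ge c_k\Big(D_{\nu^2}(x,y)-\frac{R^2}k\Big).$$
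Thus, along bounded sequences, $D_{N^2}\to0$ implies $D_{\nu^2}\to0$. So $N$ is LUR, and it is WUR whenever $\nu$ is.

*Step 4: Rotundity of $N^*$.* By (13) and (14),
$$g_k^*\le N^*\le g_k^*+\frac{s_k}k\|\cdot\|_*.$$
By Proposition 1(b) and (9), the function $g_k^*-s_k\|\cdot\|_*$ is convex. As in Step 3, for $w,w'\in R\mathbb B^*$ and every $k$,
$$D_{N^*}(w,w')\ge s_k\Big(D_{\|\cdot\|_*}(w,w')-\frac Rk\Big).$$
Let $N^*(w_i)=N^*(w)=1$ and $N^*(w+w_i)\to2$. The last inequality gives
$$\omega_i:=\|w\|_*+\|w_i\|_*-\|w+w_i\|_*\to0 .$$
Every subsequence has a further subsequence along which $\|w_i\|_*\to\mu\|w\|_*$ for some $\mu>0$. With $M:=\max\{1,\mu\}$, the triangle inequality yields
$$\begin{aligned}\|\mu w+w_i\|_*&\ge M\|w+w_i\|_*-(M-\mu)\|w\|_*-(M-1)\|w_i\|_*\\&=\mu\|w\|_*+\|w_i\|_*-M\omega_i.\end{aligned}$$
Since $\|\cdot\|_*$ is LUR, $w_i\to\mu w$ along this subsequence. The equalities $N^*(w_i)=N^*(w)=1$ force $\mu=1$. Hence $w_i\to w$, and $N^*$ is LUR.

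The remaining assertions of (b) and (c) follow from (F1) and (F3). □

*Remark 1* The usual further strengthenings of (b) and (c) are impossible. The space would be reflexive if $N^*$ were Fréchet differentiable off zero [7], if $N$ were fully $k$-convex [12], or if the LUR norm $N$ were of class $C^2$ off zero [10]. Lau's theorem would then provide farthest points.

*Remark 2* Consider the five conditions of [19, Theorem 3], applied to the indicator function of a closed bounded convex set. Conditions (2), (3) and (5) force the set to be weakly compact, so they yield farthest points. When $X^*$ is separable, the norm of Theorem 2 satisfies the other two conditions simultaneously.

## 6 Consequences for the Klee envelope and the Mazur intersection property

We begin with a converse to the theorems of Asplund and Lau.

**Corollary 1** *Let $X$ be a Banach space admitting an LUR norm with LUR dual, for instance a space with separable dual. The following are equivalent:*

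(a) *$X$ is reflexive;*

(b) *property* (E) *holds for every equivalent LUR norm with LUR dual;*

(c) *for every such norm, every nonempty closed bounded convex set has at least one farthest point.*

*Proof* The norms in question have the MIP by (F1). So (a) implies (b) by Lau's theorem [20], see also [19, Corollary 3 and Proposition 15]. Clearly (b) implies (c), and (c) implies (a) by Theorem 2. □

James's space $J$ is nonreflexive and has separable bidual [17]. Thus $J^*$ is separable and $J$ has the RNP. Theorem 2 therefore answers Bandyopadhyay's question.

**Corollary 2** *James's space has an equivalent Fréchet smooth LUR norm for which some closed bounded convex body has no farthest point. In particular, the RNP and the MIP together do not imply the existence of farthest points.*

Once one such set exists, there are many, and there are also finite convex functions with nowhere attained Klee envelope.

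**Corollary 3** *Let $X$, $S$ and $N$ be as in Theorem 2, and compute distances and Klee envelopes with $N$.*

(a) *For every nonempty bounded set $A$ and every $t>0$, the set $K:=\overline{\rm co}\,(A+tS)$ has no farthest point. Thus the Klee envelopes of its indicator function are nowhere attained, for all $\lambda>0$ and $p\ge1$. Such sets are dense, in the Hausdorff metric, among nonempty closed bounded convex sets.*

(b) *The convex Lipschitz function $f:=d(\cdot,S)$ satisfies $f\ge N-\rho(N)$, and $Q_{\lambda,1}f(x)=\emptyset$ for all $x\in X$ and $\lambda>1$. If $X$ has the RNP and $\lambda>1$, then $f+x^*$ attains its infimum for all $x^*$ in a dense $G_\delta$ subset of $\lambda^{-1}\mathbb B_{N^*}$.*

*Proof* (a) Suppose that $K$ has a farthest point. Lemma 3, with $T=tS$, gives $\xi\in X$ and $y\in S$ such that $N(\xi+t(y'-y))\le N(\xi)$ for all $y'\in S$. This says that $y\in Q^N_S(y-\xi/t)$, which is impossible. The density follows by letting $t\to0$.

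(b) The lower bound on $f$ is the triangle inequality. Since $N(x-y)\le\Delta^N_S(x)+f(y)$, we have
$$\lambda^{-1}N(x-y)-f(y)\le\lambda^{-1}\Delta^N_S(x)-(1-\lambda^{-1})f(y).$$
As $f$ vanishes on $S$, it follows that $\kappa_{\lambda,1}f=\lambda^{-1}\Delta_S^N$ and $Q_{\lambda,1}f(x)=Q_S^N(x)=\emptyset$.

If $N^*(x^*)\le1$, then $f+x^*\ge\inf_Sx^*$ on $X$. So any minimizer of $x^*$ on $S$ minimizes $f+x^*$ on $X$. Under the RNP, the functionals that strongly expose $S$ form a dense $G_\delta$ subset of $X^*$ [23]. Since $S$ is symmetric, they also attain their infimum on $S$. □

*Remark 3* The function in (b) satisfies the growth condition of [19, Theorem 1] with $\alpha=1$. So the hypothesis on all $x^*$ in that theorem cannot be reduced to a hypothesis on generic $x^*$, even for a Fréchet smooth LUR norm. Likewise, by Corollary 2, the RNP cannot replace the density hypothesis of [19, Proposition 15].

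## 7 Weak\* compact sets: an example with Day's norm

A dual space $Y^*$ has the weak\* MIP if its weak\* compact convex sets are intersections of closed balls. This holds exactly when the denting points of the unit ball of $Y$ are dense in its unit sphere [14], and in particular when $Y$ is LUR. If $Y$ has the RNP, the weak\* MIP implies that every weak\* compact convex set is the weak\* closed convex hull of its farthest points [4, Theorem 6]. It is asked in [4, Remark 3(c)] whether the RNP can be dropped.

We show that it cannot. Day's norm on $c_0$ is
$$\|w\|_D:=\Big(\sum_{k\ge1}4^{-k}\tilde w_k^{\,2}\Big)^{1/2},$$
where $(\tilde w_k)$ is the nonincreasing rearrangement of $(|w_k|)$. This norm is LUR [24]. As in the example of [8], the points of our set gain distance by spreading their mass.

**Theorem 3** *Let $N$ be the norm on $\ell^1$ dual to Day's norm. Then $(\ell^1,N)$ has the weak\* MIP and contains a nonempty weak\* compact convex set with no farthest point.*

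*Proof* Only the set remains to be constructed. Let $I_1,I_2,\dots$ be consecutive disjoint blocks of integers with $|I_n|=n$, and let $y_n:=n^{-1}\mathbf 1_{I_n}$. For $x\in\ell^1$ and $m\ge0$ put
$$\varphi(x,m):=\limsup_lN(x+my_l).$$
This function is convex in $m$, and $\varphi(x,0)=N(x)$. Since $\|\cdot\|_\infty\le2\|\cdot\|_D$, we have $\varphi(x,m)\le N(x)+2m$.

Let $w\in c_0$ be finitely supported and $\tau\ge0$. Pairing $x+my_l$ with $w+\tau\mathbf 1_{I_l}$ and letting $l\to\infty$, we get
$$\langle w,x\rangle+\tau m\le\varphi(x,m)\,\limsup_l\|w+\tau\mathbf 1_{I_l}\|_D.\tag{15}$$
For large $l$ the two supports are disjoint, so $\|w+\tau\mathbf 1_{I_l}\|_D^2\le\|w\|_D^2+\tau^2$. Optimizing in (15) gives
$$\varphi(x,m)\ge(N(x)^2+m^2)^{1/2}.\tag{16}$$

Now assume that $\|w\|_D\le1$. Fix $n$, and take $k:=\lfloor\sqrt n\rfloor$ and $\tau:=\tilde w_k$. Then $\langle w,y_n\rangle\le\tau+2k/n$. For large $l$, adding $\tau\mathbf 1_{I_l}$ to $w$ leaves the first $k$ terms of the rearrangement unchanged, and the other terms are at most $2$. Hence $\|w+\tau\mathbf 1_{I_l}\|_D\le1+4^{-k}\le1+n^{-1/2}$. Using (15) and taking the supremum over $w$, we obtain
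$$N(x+my_n)\le\varphi(x,m)+\frac{N(x)+4m}{\sqrt n}.\tag{17}$$

Fix $j\ge1$, and put $m_j:=2^{-j}$ and $\beta_j:=(j^2+m_j^2)^{1/2}-j>0$. If $N(x)\le j$, then $\varphi(x,m_j)-\varphi(x,0)\ge\beta_j$ by (16). With $\hat y_n:=(1-n^{-1/4})y_n$, inequality (17) and convexity in $m$ give
$$N(x+m_j\hat y_n)\le\varphi(x,m_j)-\beta_jn^{-1/4}+(j+4)n^{-1/2}.$$
So there is $n_j$ such that $N(x+m_j\hat y_n)<\varphi(x,m_j)$ whenever $n\ge n_j$ and $N(x)\le j$. The set
$$K_j:=\Big\{m_j\sum_{n\ge n_j}\alpha_n\hat y_n:\ \alpha_n\ge0,\ \sum_n\alpha_n\le1\Big\}$$
is convex, bounded and closed under coordinatewise convergence, hence weak\* compact. If $N(x)\le j$, convexity of $N$ gives $N(x+t)<\varphi(x,m_j)$ for every $t\in K_j$. On the other hand, $\limsup_nN(x+m_j\hat y_n)=\varphi(x,m_j)$. Thus $N(x+\cdot)$ has no maximum on $K_j$ when $N(x)\le j$.

Finally, let $K:=\sum_jK_j$. The series converge uniformly in norm, so $K$ is a weak\* continuous affine image of $\prod_jK_j$. It is therefore weak\* compact and convex. Suppose that $y=\sum_jt_j$, with $t_j\in K_j$, is a farthest point of $K$ from some $x$. Then each $t_j$ maximizes $N((y-x-t_j)+\cdot)$ on $K_j$. Since $N(y-x-t_j)\le j$ for large $j$, this is impossible. □
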